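# Limits of Finite-Sample Coverage for Nearest-Neighbor Prediction Regions in Metric Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines when a prediction region built from the responses of the $k$ nearest neighbors can be both accurate and valid in the distribution-free sense of conformal prediction. For standard Gaussian predictors in dimension $p\gg\log n$, there is a sharp transition at $k=n^{1/3+o(1)}$. Below it, every valid rule returns the whole response space with probability at least $1-\alpha-o(1)$, even under homoscedasticity. Above it, some valid rule converges to the oracle region. We also find the exact transition for every positive limit of $p/\log n$. In a general metric space, valid rules that are accurate for all predictor distributions exist if and only if the space has a finite kissing number. For the supremum norm on $\mathbb R^p$, the minimax error is of exact order $\min\{1,\sqrt{2^p/k}\}$. These results show how far the $k$NN method of Lugosi and Matabuena can be given the guarantee of their conformal method.

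## 1 Introduction

### 1.1 Motivation and goal

Prediction regions are increasingly asked to do two things: cover the response with a guaranteed probability, and adjust their size to the individual being predicted. Lugosi and Matabuena (2025) treat these aims with two algorithms for responses in a metric space. Both return a ball around an estimated Fréchet mean.

1. **Homoscedastic algorithm.** The radius is a quantile of all calibration residuals. Marginal coverage holds in finite samples for every distribution.
2. **Heteroscedastic algorithm.** The radius is a quantile of the residuals of the $k$ nearest neighbors. The method is consistent and well calibrated in their experiments, but they do not establish finite-sample validity.

They suggest restoring the guarantee with a global correction computed on a further sample. We ask whether such a global step is necessary, or whether a better use of the same $k$ residuals would do. The rule may inflate the quantile, reweight the neighbors or fit a local model, and it may inspect all the predictors in the sample.

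### 1.2 Notation and problem definition

The predictor $X$ takes values in a separable metric space $(\mathcal X,\rho)$ with at least two points. The response $Y$ takes values in a metric space $(\mathcal Y,d)$. To isolate the radius, we suppose that the conditional Fréchet mean $m$ is known, and work with the score $Z=d(Y,m(X))$. Any score distribution of finite variance occurs with $\mathcal Y=\mathbb R$ and $m\equiv0$, by giving $Z$ a random sign. Our validity statements remain true for any center fitted on an independent sample.

Fix $\alpha\in(0,1)$ and $1\le k\le n$. We observe $(X_1,Z_1),\dots,(X_n,Z_n)$ and a test predictor $X$. We return the closed ball with center $m(X)$ and radius $\widetilde r\in[0,\infty]$. As in Lugosi and Matabuena (2025), $\mathcal N_k(X)$ is the set of indices $j$ for which $\rho(X,X_j)$ is at most the $k$th smallest such distance.

**Definition 1.** A rule is *$k$-local* if $\widetilde r$ is a measurable function of $X,X_1,\dots,X_n$, an independent random seed, and the scores $(Z_j)_{j\in\mathcal N_k(X)}$. It is *valid* if $\mathbb P(Z\le\widetilde r)\ge1-\alpha$ whenever the $n+1$ pairs are exchangeable. It is *i.i.d.-valid* if this holds whenever they are i.i.d.

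Accuracy is always measured on i.i.d. data for which $G(r,x)=\mathbb P(Z\le r\mid X=x)$ is continuous in $r\in\mathbb R$. The distribution is *homoscedastic* if $G(r,x)=\phi(r)$ does not depend on $x$. The probability that $Y$ falls in the symmetric difference between the returned ball and the oracle ball is
$$\mathcal E(\widetilde r)=\mathbb E\,|G(\widetilde r,X)-(1-\alpha)|.$$

**Definition 2.** The minimax error is
$$R_{n,k}(\mathcal X)=\inf_{\widetilde r\text{ valid and }k\text{-local}}\ \ \sup_{\text{homoscedastic laws}}\mathcal E(\widetilde r).$$
We write $R_{n,k}(\mu)$ when the supremum is restricted to $X\sim\mu$. Validity is still required for all exchangeable data.

Each constraint is cheap by itself. Under homoscedasticity, in every space, the $k$NN quantile has error $O(k^{-1/2})$ and split conformal prediction has error $O(n^{-1/2})$. The former, however, is far from valid.

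**Example 1.** Let $X$ be uniform on $\{3^{-1},\dots,3^{-M}\}\subset\mathbb R$, and let $Z=XV$ with $V$ independent and uniform on $[1,2]$. Suppose that no $X_j$ equals $X$ and that at least $k_{\max}$ of them are smaller. Then, for every $k\le k_{\max}$, all neighbors are smaller than $X$ and have scores at most $2X/3<Z$. Thus any empirical quantile of the neighbors' scores, with any data-driven $k\le k_{\max}$, has coverage at most $k_{\max}/(n+1)+n/M$.

Two geometric quantities govern whether this defect can be repaired.

**Definition 3.** The *kissing number* $\tau$ of $\mathcal X$ is the supremum of the integers $t$ for which there are points $o,x_1,\dots,x_t$ with
$$\rho(x_i,x_j)>\max\{\rho(x_i,o),\rho(x_j,o)\}\qquad(i\ne j).\tag{1}$$
The *cone number* $\gamma$ is the least integer such that, for every $o$, the space can be split into at most $\gamma$ sets, none containing a pair that satisfies (1). Both may be infinite, and $\tau\le\gamma$.

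**Example 2.** For the supremum norm on $\mathbb R^p$, the vertices of a cube give $\tau\ge2^p$ and the orthants give $\gamma\le2^p$.

For any norm, if $0<\|x'\|\le\|x\|$, then
$$\|x-x'\|\le\|x\|-\|x'\|+\|x'\|\,\Big\|\frac{x}{\|x\|}-\frac{x'}{\|x'\|}\Big\|.$$
A $\frac12$-net of the unit sphere therefore gives $\gamma\le5^p$. For the Euclidean norm, $\tau\ge e^{p/8}$: take a maximal set of unit vectors at mutual distances above $1$, and use that a cap of angular radius $60^\circ$ has measure at most $e^{-p/8}$. In an infinite-dimensional Hilbert space, $\tau=\infty$.

### 1.3 Contributions

1. **Gaussian predictors.** We find the exact exponent of $n$ that $k$ must exceed for a valid local rule to be consistent (Theorem 1).
2. **General metric spaces.** We prove, with $c_\alpha>0$,
$$c_\alpha\min\Big\{1,\sqrt{\frac\tau k}\Big\}\le\sup_{n\ge k}R_{n,k}(\mathcal X)\le\min\Big\{16\sqrt{\frac\gamma k},\ 43\,\tau\sqrt{\frac{\log(2k)}k}\Big\}.$$
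This identifies the spaces in which local calibration is possible, and it is sharp when $\tau\asymp\gamma$ (Theorems 2 and 3).
3. **A valid local algorithm.** When $\gamma<\infty$, Algorithm 1 has finite-sample coverage, needs no further sample, and adapts to heteroscedasticity.

### 1.4 General view of existing results on local calibration

Györfi and Walk (2019) give convergence rates for nearest-neighbor prediction intervals. Bugni, Canay and Kim (2026) obtain approximate inference from the nearest responses under smoothness assumptions.

It is known that an uncorrected local quantile need not have marginal coverage. Guan (2023) corrects its level using all calibration scores, as does conformalized quantile regression (Romano, Patterson and Candès, 2019). Lei and Wasserman (2014) calibrate within cells, and Hore and Barber (2025) calibrate around a randomly displaced test point. These are the closest earlier works, and Conrad et al. (2026) give further finite-sample guarantees for localized methods. They analyze particular procedures. We know of no earlier lower bound for all rules that read only the nearest responses.

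The classical impossibility theorems concern *conditional* coverage (Vovk, 2012; Lei and Wasserman, 2014; Barber et al., 2021). Our Lemma 2 uses their idea of altering the response law where the procedure cannot see it. Here only *marginal* coverage is required, so the unseen set must carry most of the probability.

The cone number comes from Stone (1977). The number $\tau-1$ is the Nagata dimension, whose role in $k$NN consistency is studied by Collins, Kumari and Pestov (2020). Theorem 1 rests on hubness, the tendency of a few central points to be everyone's neighbors in high dimension (Radovanović, Nanopoulos and Ivanović, 2010).

Algorithm 1 enforces coverage along a sequence by tracking past misses, an idea from online conformal prediction (Gibbs and Candès, 2021; see Gui, Barber and Ma, 2026, on its cost). The proof of Theorem 3(b) uses a greedy selection in the manner of Kleitman and Winston (1982). The spectral estimate in Appendix B is a variant, for signed kernels, of the expansion of random geometric graphs proved by Liu, Mohanty, Schramm and Yang (2023).

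## 2 Mathematical results

### 2.1 Gaussian case

Let $\mu_p$ be the standard Gaussian distribution on Euclidean $\mathbb R^p$. For $\lambda\in(0,\infty)$, let $s\in(0,1)$ solve $s^2+s=2\big(1-\sqrt{1-e^{-2/\lambda}}\big)$, and put
$$\kappa^*(\lambda)=1-\frac\lambda2\,(s^2-s-\log s),\qquad\kappa^*(\infty)=\frac13.$$
This exponent is always positive. For example, $\kappa^*(10)\approx0.17$ and $\kappa^*(100)\approx0.28$.

**Assumption 1.** As $n\to\infty$, $p/\log n\to\lambda\in(0,\infty]$ and $\log k/\log n\to\kappa\in[0,1]$.

**Theorem 1.** *Suppose that Assumption 1 holds.*

*(a) If $\kappa<\kappa^*(\lambda)$, every sequence of i.i.d.-valid $k$-local rules satisfies*
$$\liminf_{n\to\infty}\mathbb P(\widetilde r=\infty)\ge1-\alpha$$
*under all homoscedastic laws with $X\sim\mu_p$. If also $k\to\infty$, then $R_{n,k}(\mu_p)\to\alpha(1-\alpha)$.*

*(b) If $\kappa>\kappa^*(\lambda)$, then $R_{n,k}(\mu_p)\to0$.*

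*Proof.* Appendix B.

**Remark 1.** The neighbors of a typical Gaussian point have atypically small norms. When $p\gg\log n$, only about $n(k/n)^{3/2}$ of them have a typical norm, and this count passes one at $k=n^{1/3}$. The alternatives used in (a) keep $X\sim\mu_p$ and let the score depend on $X$ only through $\|X\|$. Knowing the predictor distribution therefore does not help.

### 2.2 General metric case

Algorithm 1 arranges the $N=n+1$ points in chains, so that each point has all its predecessors among its neighbors. Each chain receives its own budget of misses.

> **Algorithm 1. Valid local calibration**
>
> 1. Insert the test point at a uniformly random position in the sample. Call the resulting predictors $x_1,\dots,x_N$. Let $\mathcal N_i$ index the $k$ nearest neighbors of $x_i$ among the others, ties included.
> 2. While $v>0$ indices are unassigned, choose $o\in\{1,\dots,N\}$ and $\lceil vk/N\rceil$ unassigned indices $i$ with $o\in\mathcal N_i$. These indices form a *block*.
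> 3. Order each block by increasing $\rho(x_i,x_o)$. Join $i$ to an earlier $j$ if $\rho(x_i,x_j)\le\rho(x_i,x_o)$. Split the resulting graph into at most $\gamma$ cliques, called *chains*.
> 4. In a chain with scores $z_1,\dots,z_M$, let $s_t$ be the $\lceil(1-\alpha)t\rceil$th smallest of $z_1,\dots,z_{t-1},\infty$. Put $K_t=\#\{u\le t:z_u>s_u\}$. Set $r_t=s_t$ if $K_{t-1}+1\le\alpha M$, and $r_t=\infty$ otherwise.
> 5. Return the radius assigned to the test point.

The choices in steps 2 and 3 follow a fixed convention that uses only the indices and the comparisons between distances.

#### 2.2.1 Statistical theory

**Theorem 2.** *(a) Let $n\ge4k$, and let $t\le\tau$ be a positive integer. There is a distribution $\mu$ such that every i.i.d.-valid $k$-local rule satisfies*
$$\mathbb P(\widetilde r=\infty)\ge1-\alpha-5\sqrt{k/n}-n/t$$
*under all homoscedastic laws with $X\sim\mu$.*

*(b) There are an integer $a$ and a constant $c_\alpha>0$, depending only on $\alpha$, such that*
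$$R_{n,k}(\mathcal X)\ge c_\alpha\min\{1,\sqrt{\tau/k}\}$$
*for $n+1=2ak$. In a normed space, this holds for all $n+1\ge2ak$.*

*Proof.* Appendix C.

**Theorem 3.** *(a) If $\gamma<\infty$, Algorithm 1 is valid and $k$-local, and*
$$\mathcal E(\widetilde r)\le16\sqrt{\gamma/k}+2\,\mathbb E\max_{j\in\mathcal N_k(X)}\sup_r|G(r,X_j)-G(r,X)|.$$

*(b) If $\tau<\infty$, then $R_{n,k}(\mathcal X)\le43\,\tau\sqrt{\log(2k)/k}$.*

*Proof.* Appendix D.

The second term in (a) vanishes under homoscedasticity. Combining the two theorems with Example 2 gives the following.

**Corollary 4.** *(a) If $\tau<\infty$, then $\sup_nR_{n,k}(\mathcal X)=k^{-1/2+o(1)}$ as $k\to\infty$. If $\tau=\infty$, then $R_{n,k}(\mathcal X)\ge\alpha\big(1-\alpha-5\sqrt{k/n}\big)$ for all $n\ge4k$.*

*(b) For the supremum norm on $\mathbb R^p$ and all $n+1\ge2ak$,*
$$c_\alpha\min\{1,\sqrt{2^p/k}\}\le R_{n,k}(\mathbb R^p)\le16\min\{1,\sqrt{2^p/k}\}.$$

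*(c) For the Euclidean norm, the same bounds hold with $2^p$ replaced by $e^{p/8}$ on the left and by $5^p$ on the right.*

**Remark 2.** Suppose that $x\mapsto G(\cdot,x)$ is continuous in the uniform norm. The distance to the $k$th neighbor tends to zero when $k/n\to0$, so Algorithm 1 is consistent if also $k\to\infty$. In fixed dimension, the failure in Example 1 can thus be repaired without reading any additional response.

## 3 Discussion

Local calibration with a conformal guarantee is possible in finite dimension, at a cost exponential in the dimension. With $k=o(n)$, it cannot be uniformly accurate in a space of infinite kissing number. It also fails for Gaussian predictors below the threshold of Theorem 1. In those settings, a valid and accurate method must read distant responses, as the global correction of Lugosi and Matabuena does.

Their data-driven choice of $k$ also reads distant responses, so it falls outside Definition 1. Example 1 shows that this alone does not give validity.

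Two questions remain open. When $\gamma$ is much larger than $\tau$, our bounds leave a gap between $\sqrt\tau$ and $\tau$, so the base of the exponential in Euclidean space is undetermined. We also do not know the optimal rate above the Gaussian threshold. The rule used there recovers a global quantile from local data, and serves only to show that the threshold is exact.

## Appendix A. Two reductions

Throughout, $N=n+1$. A *design* is a list $(x_1,\dots,x_N)$, with neighbor sets $\mathcal N_i$ as in Algorithm 1. A *scheme* assigns to each $i$ a radius $r_i$ that is a measurable function of the design and of $(z_j)_{j\in\mathcal N_i}$. It *misses* $i$ if $z_i>r_i$. The first lemma is the standard counting argument of conformal prediction (Vovk, Gammerman and Shafer, 2005).

**Lemma 1.** *Suppose that a scheme misses at most $\alpha N$ indices for every design and all scores. Insert the test point at a uniformly random position and return its radius. This rule is valid and $k$-local, and its error is $N^{-1}\sum_i\mathbb E|G(r_i,X_i)-(1-\alpha)|$.*

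*Proof.* By exchangeability, the list obtained after insertion is independent of the position of the test point. Average over that position. ∎

**Lemma 2.** *Let $T\subset\mathcal X$ be measurable, and let $E$ be the event that $X\in T$ and $X_j\notin T$ for all $j\in\mathcal N_k(X)$. On i.i.d. data, every i.i.d.-valid $k$-local rule satisfies $\mathbb P(\widetilde r=\infty)\ge\mathbb P(E)-\alpha$.*

*Proof.* Add $b>0$ to the score of every pair whose predictor is in $T$. The new pairs are i.i.d. On $E$, the radius is unchanged and the new test score is at least $b$. Validity for the new pairs gives $\mathbb P(E,\ \widetilde r<b)\le\alpha$. Let $b\to\infty$. ∎

Note also that $\mathcal E(\widetilde r)\ge\alpha\,\mathbb P(\widetilde r=\infty)$.

## Appendix B. Proof of Theorem 1

### B.1 Balls and caps

Let $L=\log n$ and $T=\{x:|\|x\|^2-p|\le p^{1/2}L^{1/4}\}$. By Chebyshev's inequality, $\mu_p(T)\to1$. We treat both regimes with one parameter $\theta$.

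- If $\lambda<\infty$, let $\theta\in(0,1)$ and $b_n=1$. With $s\in(0,1)$ defined by $s^2+s=2(1-\theta)$, put $I(\theta)=\frac\lambda2(s^2-s-\log s)$ and $J(\theta)=-\frac\lambda2\log(1-\theta^2)$.
- If $\lambda=\infty$, let $\theta>0$ and $b_n=\sqrt{L/p}$. Put $I(\theta)=\theta^2/3$ and $J(\theta)=\theta^2/2$.

Both functions are continuous and strictly increasing. If $J(\theta^*)=1$, then $\kappa^*=1-I(\theta^*)$. For finite $\lambda$, the identity $1-\theta^2=s(4+3s-2s^2-s^3)/4$ and the bound $\log y\le y-1$ give $J-I\ge\lambda s(1-s)^2/8$. Hence $\kappa^*>0$.

Put $B_\theta(x)=\{x':\|x-x'\|^2\le2p(1-\theta b_n)\}$ and $q(\theta)=\mathbb P(\langle U,U'\rangle\ge\theta b_n)$, where $U,U'$ are independent and uniform on the unit sphere.

**Lemma 3.** *For fixed $\theta$, uniformly in $x\in T$,*
$$\mu_p(B_\theta(x))=n^{-I(\theta)+o(1)},\qquad q(\theta)=n^{-J(\theta)+o(1)}.$$
*Uniformly in $x,x'\in T$, with directions $u=x/\|x\|$ and $u'=x'/\|x'\|$,*
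$$\|x-x'\|^2=2p\,(1-\langle u,u'\rangle)+o(pb_n).\tag{2}$$

*Proof.* For $y<1/2$,
$$\log\mathbb Ee^{y\|x-X\|^2}=-\frac p2\log(1-2y)+\frac{y\|x\|^2}{1-2y}.$$
We apply the Gärtner–Ellis theorem along an arbitrary sequence of points $x\in T$.

If $\lambda<\infty$, divide by $p$ and write $s=1/(1-2y)$. The limit has derivative $s+s^2$ in $y$, and its Legendre transform at $s+s^2$ is $(s^2-s-\log s)/2$.

If $\lambda=\infty$, take $y=vb_n$. Taylor expansion gives $\log\mathbb Ee^{y(\|x-X\|^2-2p)}=3v^2L+o(L)$. So $(\|x-X\|^2-2p)/\sqrt{pL}$ has rate function $w\mapsto w^2/12$ at speed $L$. Take $w=-2\theta$.

The variable $\langle U,U'\rangle$ has density $C_p(1-t^2)^{(p-3)/2}$ with $C_p\asymp\sqrt p$. Integrating over $[\theta b_n,\theta b_n+p^{-1/2}]$ gives the lower bound on $q(\theta)$. The upper bound follows from monotonicity of the density if $\lambda<\infty$, and from the cap bound $q(\theta)\le e^{-p\theta^2b_n^2/2}$ if $\lambda=\infty$. Finally, the error in (2) is $O(p^{1/2}L^{1/4})=o(pb_n)$. ∎

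### B.2 Proof of part (a)

Choose $\theta^*<\theta'<\theta$ with $I(\theta)<1-\kappa$, and condition on $X=x\in T$. The number of sample points in $B_\theta(x)$ is binomial with mean $n^{1-I(\theta)+o(1)}\gg k$. With probability tending to one, this ball therefore contains all the neighbors of $x$.

By (2), for large $n$, every point of $T\cap B_\theta(x)$ makes an angle with $x$ whose cosine is at least $\theta'b_n$. The expected number of such sample points is at most $n^{1-J(\theta')+o(1)}\to0$. Thus $\mathbb P(E)\to1$ in Lemma 2. This proves the first claim and gives $\liminf R_{n,k}(\mu_p)\ge\alpha(1-\alpha)$.

For the reverse inequality, return the $k$NN quantile with probability $\alpha$, and $\infty$ otherwise. This rule is valid and has error $\alpha(1-\alpha)+O(k^{-1/2})$. ∎

### B.3 From weights to a valid rule

**Lemma 4.** *Let $W$ be a real $N\times N$ matrix depending measurably on the design, with rows $W_i$ and with $W_{ij}=0$ for $j\notin\mathcal N_i$. Put*
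$$\Delta(W)=\max_{S\subset\{1,\dots,N\}}\frac1N\sum_i\Big|\sum_{j\in S}W_{ij}-\frac{|S|}N\Big|.$$
*There is a valid $k$-local rule whose error under homoscedasticity is at most*
$$\mathbb E\Big[2\sqrt{\Delta(W)}+\Delta(W)+\frac4N\sum_i\|W_i\|_2\Big].$$

*Proof.* Let $\delta=\sqrt{\Delta(W)}$, which is positive because $W_{ii}=0$. If $\delta\ge\alpha$, take all radii infinite, with error $\alpha\le\delta$. Otherwise put
$$F_i(r)=\sum_jW_{ij}\mathbb I\{z_j<r\},\qquad r_i=\sup\{r\ge0:F_i(r)\le1-\alpha+2\delta\}.$$
Let $z^*$ be the $\lceil(1-\alpha+\delta)N\rceil$th smallest score. Fewer than $(1-\alpha+\delta)N$ scores are below $z^*$, and at most $(\alpha-\delta)N$ are above it. By Markov's inequality with $S=\{j:z_j<z^*\}$, at most $\delta N$ indices have $F_i(z^*)>1-\alpha+2\delta$. All other indices have $r_i\ge z^*$. So there are at most $\alpha N$ misses, and Lemma 1 applies.

Under homoscedasticity, let $e_i=\sup_r|F_i(r)-\phi(r)|$. Continuity of $\phi$ gives $|\phi(r_i)-(1-\alpha)|\le2\delta+e_i$. Given the design, symmetrization followed by Doob's $L^2$ inequality along the ordered scores yields
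$$\mathbb Ee_i\le\Big|\sum_jW_{ij}-1\Big|+4\|W_i\|_2.$$
The average of the first term over $i$ is at most $\Delta(W)$. ∎

### B.4 Proof of part (b)

Choose $0<\theta'<\theta''<\theta^*$ with $I(\theta')>1-\kappa$, and fix $\eta>0$. We construct weights with $\mathbb E\Delta(W)\le8\eta+o(1)$ and $\mathbb E\|W_i\|_2\to0$. Since $\eta$ is arbitrary, Lemma 4 then completes the proof.

*Step 1: averages over caps.* Consider the integral operator with kernel $\mathbb I\{\langle u,u'\rangle\ge\theta b_n\}/q(\theta)$, acting on $L^2$ of the uniform distribution on the sphere. By the Funk–Hecke formula and Laplace's integral for Gegenbauer polynomials, its eigenvalue on spherical harmonics of degree $\ell$ is $\mathbb E\zeta^\ell$, where
$$\zeta=t+\mathrm i\,\xi\sqrt{1-t^2}.$$
Here $t$ has the law of $\langle U,U'\rangle$ conditioned to be at least $\theta b_n$. The variable $\xi$ is independent of $t$ and is a coordinate of a uniform unit vector in $\mathbb R^{p-1}$.

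By Lemma 3 and strict monotonicity of $J$, $\zeta$ converges in probability to $\bar\theta$, where $\bar\theta=\theta$ if $\lambda<\infty$ and $\bar\theta=0$ otherwise. Since $|\zeta|\le1$, we have $|\zeta^\ell-\bar\theta^\ell|\le|\zeta-\bar\theta|/(1-\bar\theta)$. The eigenvalues therefore converge to $\bar\theta^\ell$, uniformly in $\ell\ge0$.

*Step 2: cancelling the eigenvalues.* There are finitely many $\theta_l\in(\theta',\theta'')$ and real numbers $w_l$, not depending on $n$, with
$$\sup_{\ell\ge0}\Big|\sum_lw_l\bar\theta_l^{\,\ell}-\mathbb I\{\ell=0\}\Big|\le\eta.$$
If $\lambda=\infty$, one term with weight $1$ suffices. If $\lambda<\infty$, the sequences $(\theta^\ell)_{\ell\ge0}$ with $\theta\in(\theta',\theta'')$ span a dense subspace of $c_0$, by the Hahn–Banach theorem. Indeed, a summable sequence annihilating them defines a power series that vanishes on an interval, so it is zero.

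Define
$$H(u,u')=\sum_lw_l\frac{\mathbb I\{\langle u,u'\rangle\ge\theta_lb_n\}}{q(\theta_l)},\qquad h=H-1.$$
By Step 1, the operator with kernel $h$ has norm at most $\eta+o(1)$. Put $q=q(\theta'')$. Since $J(\theta'')<1$, the product $Nq$ grows like a positive power of $n$. Below, $C_w$ denotes constants that depend on the weights.

*Step 3: sampling.* Let $U_i=X_i/\|X_i\|$. Let $Q$ be the matrix with entries $h(U_i,U_j)$ off the diagonal and zeros on it. We use Rudelson's inequality (Rudelson, 1999; Vershynin, 2012, Theorem 5.48): for at most $N$ i.i.d. random vectors $g_j$,
$$\mathbb E\Big\|\sum_jg_j\otimes g_j\Big\|\le2N\|\mathbb E\,g_1\otimes g_1\|+C\log N\ \mathbb E\max_j\|g_j\|^2.\tag{3}$$
The constant $C$ is absolute, so (3) extends to separable Hilbert spaces by finite-dimensional projection.

The number of $j\ne i$ with $\langle U_i,U_j\rangle\ge\theta_lb_n$ is binomial with mean $nq(\theta_l)\gg\log N$. By Chernoff's bound, its maximum over $i$ has expectation $O(Nq(\theta_l))$. Consequently,
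$$\mathbb E\max_i\sum_jQ_{ij}^2\le C_wN/q.$$
Also $\|h(\cdot,u')\|_{L^2}^2\le C_w/q$ for every $u'$.

Fix an index set $S$ and condition on $(U_j)_{j\notin S}$. The rows of $Q_{S\times S^c}$ are then i.i.d. Their second-moment matrix is the Gram matrix $\Gamma$ of the functions $g_j=h(\cdot,U_j)$, $j\notin S$, and $\|\Gamma\|=\|\sum_jg_j\otimes g_j\|$. Apply (3) first to the rows and then to these functions:
$$\mathbb E\|Q_{S\times S^c}\|^2\le2N\,\mathbb E\|\Gamma\|+\frac{C_wN\log N}q\le4N^2(\eta+o(1))^2+\frac{C_wN\log N}q.$$
As $Q$ has zero diagonal, it is four times the average over all $S$ of the matrices $Q_{S\times S^c}$, padded with zeros. Hence $\mathbb E\|Q\|\le(8\eta+o(1))N$.

Set $\overline W_{ij}=H(U_i,U_j)/N$ for $i\ne j$, and $\overline W_{ii}=0$. By Cauchy–Schwarz, $\Delta(\overline W)\le(\|Q\|+1)/N$. Moreover, $\mathbb E\|\overline W_i\|_2^2\le C_w/(Nq)\to0$.

*Step 4: restriction to neighbors.* Put $W_{ij}=\overline W_{ij}\mathbb I\{j\in\mathcal N_i\}$. This does not increase row norms, and
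$$\mathbb E\Delta(W)\le\mathbb E\Delta(\overline W)+\sum_l|w_l|\,\mathbb P\big(2\notin\mathcal N_1\ \big|\ \langle U_1,U_2\rangle\ge\theta_lb_n\big).$$
The conditioning does not affect $\|X_1\|$, $\|X_2\|$ or the other points. With conditional probability tending to one, $X_1,X_2\in T$, and then $X_2\in B_{\theta'}(X_1)$ by (2). For $X_1\in T$, the expected number of further points in this ball is $n^{1-I(\theta')+o(1)}=o(k)$. If there are fewer than $k$ of them, then $2\in\mathcal N_1$. By Markov's inequality the finite sum tends to zero, as required. ∎

## Appendix C. Proof of Theorem 2

Call a configuration satisfying (1) a *star*, with center $o$ and leaves $x_1,\dots,x_t$. We may take all leaves distinct from $o$; for $t\ge2$ this follows from (1).

### C.1 Proof of part (a)

Give the center mass $\sqrt{k/n}$, and divide the rest equally among the leaves. Let $T$ be the set of leaves. By (1), the event $E$ of Lemma 2 occurs if $X$ is a leaf, no sample point occupies that leaf, and at least $k$ sample points equal $o$.

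The first two requirements fail with total probability at most $\sqrt{k/n}+n/t$. The count at $o$ is binomial with mean $\sqrt{kn}\ge2k$. By Chebyshev's inequality, it is below $k$ with probability at most $4/\sqrt{kn}\le4\sqrt{k/n}$. Apply Lemma 2. ∎

### C.2 Proof of part (b)

Fix a valid $k$-local rule. For a list of $N$ pairs, let $r_i$ be the radius obtained when pair $i$ is the test pair and the others are presented in random order. A uniformly permuted fixed list is exchangeable. Thus, for every design and all scores,
$$\sum_i\mathbb P(z_i>r_i)\le\alpha N,\tag{4}$$
where the probability is over the order and the seed. Write $\sigma^2=\alpha(1-\alpha)$.

**Lemma 5.** *Fix a design whose indices are partitioned into $D,A_0,A_1,A_2,\dots$, with $\mathcal N_i\subset A_0\cup A_s$ whenever $i\in A_s$ and $s\ge0$. Let the scores be i.i.d. with continuous distribution function $\phi$, and put $e_i=\mathbb E|\phi(r_i)-(1-\alpha)|$. Then*
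$$\sum_ie_i\ge\frac{\sigma^2}4\sum_{s\ge1}\sqrt{|A_s|}-\frac{|D|}2.$$

*Proof.* Let $h_s$ be the part of the sum in (4) over $A_s$. It depends only on the scores in $A_0\cup A_s$. For $s\ge1$, let $h_s'$ be its value when the scores in $A_s$ are replaced by independent copies. In each group separately, choose the version giving the larger value. Then (4) yields
$$h_0+\sum_{s\ge1}\max\{h_s,h_s'\}\le\alpha N.$$
Since $r_i$ is independent of $Z_i$, we have $\mathbb E\sum_{s\ge0}h_s\ge\alpha(N-|D|)-\sum_ie_i$. Subtracting, and using the symmetry of $h_s'-h_s$,
$$\frac12\sum_{s\ge1}\mathbb E|h_s'-h_s|\le\alpha|D|+\sum_ie_i.$$

Let $K_s$ count the $i\in A_s$ with $\phi(Z_i)>1-\alpha$, and define $K_s'$ from the copies. Both $\mathbb E|h_s-K_s|$ and $\mathbb E|h_s'-K_s'|$ are at most $\sum_{i\in A_s}e_i$. Therefore
$$\frac12\sum_{s\ge1}\mathbb E|K_s'-K_s|\le\alpha|D|+2\sum_ie_i.$$
The difference $K_s'-K_s$ is distributed as a sum of $|A_s|$ independent fair signs, each multiplied by an independent Bernoulli variable of mean $2\sigma^2$. Jensen's and Khinchine's inequalities give $\mathbb E|K_s'-K_s|\ge2\sigma^2\sqrt{|A_s|/3}\ge\sigma^2\sqrt{|A_s|}$. ∎

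Choose an integer $a\ge4$ with $e^{-y/16}\le\sigma^2/(32\sqrt y)$ for all $y\ge a$. Let $t=\min\{\tau,k\}$ and $B=\lfloor N/(2ak)\rfloor$. Take $B$ stars with $t$ leaves each, at mutual distances exceeding their diameters. If $N=2ak$, only one star is needed. In a normed space, use translates.

Give each center mass $1/(2B)$ and each leaf mass $1/(2Bt)$. The expected count $\nu=N/(2B)$ at a center satisfies $ak\le\nu\le2ak$.

Call a star *good* if more than $k$ of the $N$ points occupy its center. Let $A_0$ index the points at good centers. Let $A_1,A_2,\dots$ index the points at the individual leaves of good stars, and let $D$ index the rest. By (1), Lemma 5 applies. Including the leaves of the other stars adds at most $|D|$ to the sum of square roots. With $n_x$ denoting the count at a leaf $x$, we obtain
$$N\mathcal E(\widetilde r)\ge\frac{\sigma^2}4\,\mathbb E\sum_{\text{leaves }x}\sqrt{n_x}-\mathbb E|D|.$$
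By Jensen's inequality and $t\le\nu$,
$$\mathbb E\sum_x\sqrt{n_x}=N\,\mathbb E\big[n_{X_1}^{-1/2};\ X_1\text{ is a leaf}\big]\ge\frac N2\Big(1+\frac\nu t\Big)^{-1/2}\ge\frac N4\sqrt{\frac t{ak}}.$$
If $i\in D$, at most $k$ of the other $n$ points occupy the center of its star. That count is binomial with mean at least $ak/2\ge2k$, so Chernoff's bound gives $\mathbb E|D|\le Ne^{-ak/16}$. By the choice of $a$,
$$\mathcal E(\widetilde r)\ge\frac{\sigma^2}{32}\sqrt{\frac t{ak}}.\qquad∎$$

## Appendix D. Proof of Theorem 3

### D.1 The blocks

Every $\mathcal N_i$ has at least $k$ elements, so step 2 of Algorithm 1 is possible by the pigeonhole principle. Let $v_b$ indices be unassigned just before block $b$ is formed. Its size $M_b=v_b-v_{b+1}$ satisfies $v_bk/N\le M_b\le k$. Hence
$$\sum_b\sqrt{M_b}\le\sqrt{\frac Nk}\sum_b\frac{v_b-v_{b+1}}{\sqrt{v_b}}\le\frac{2N}{\sqrt k}.\tag{5}$$

If step 3 joins $i$ to an earlier $j$, then $j\in\mathcal N_i$, because $o\in\mathcal N_i$. Two indices that are not joined satisfy (1) with center $x_o$. The graph of a block can therefore be split into at most $\gamma$ cliques, and its independent sets have at most $\tau$ elements.

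### D.2 Proof of part (a)

The radius $r_t$ uses only earlier scores of its chain, all of which belong to neighbors. A chain of length $M$ has at most $\alpha M$ misses by construction. So Lemma 1 applies.

Condition on the design and consider one chain. Let $G_t$ be the conditional distribution function of its $t$th score, and put
$$\omega_t=\max_{j<t}\|G_j-G_t\|_\infty,\qquad\delta_t=|G_t(s_t)-(1-\alpha)|,$$
with $\omega_1=0$. The variables $G_j(Z_j)$ are independent and uniform. The value $G_t(s_t)$ is within $\omega_t$ of the $\lceil(1-\alpha)t\rceil$th smallest of $G_1(Z_1),\dots,G_{t-1}(Z_{t-1}),1$. This order statistic has mean $\lceil(1-\alpha)t\rceil/t$ and variance at most $1/(4t)$. Thus
$$\mathbb E\delta_t\le\omega_t+\frac3{2\sqrt t}.$$

The process $S_u=K_u-\sum_{t\le u}(1-G_t(s_t))$ is a martingale whose increments have variance at most $1/4$. Doob's inequality gives $\mathbb E\max_{u\le M}|S_u|\le\sqrt M$.

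The budget condition fails on a final segment of the chain, of length $d$ say. If $d\ge1$, then $K_{M-d}+1>\alpha M$. In all cases, therefore,
$$\alpha d\le1+\max_{u\le M}|S_u|+\sum_t\delta_t.$$
Each index in this segment has error $\alpha$, and each other index has error $\delta_t$. The total expected error of the chain is at most
$$2\sum_t\mathbb E\delta_t+1+\sqrt M\le8\sqrt M+2\sum_t\omega_t.$$
Within block $b$, the square roots of the chain lengths sum to at most $\sqrt{\gamma M_b}$. Inequality (5) completes the proof. ∎

### D.3 Proof of part (b)

**Lemma 6.** *Consider a graph on $\{1,\dots,M\}$ whose independent sets have at most $\tau$ elements. Let $V_i$ be the set of earlier neighbors of $i$, and let $L=2\log(2M)$. There are radii $r_i$, depending only on the graph and on $(z_j)_{j\in V_i}$, that miss at most $\alpha M$ indices for all scores. For i.i.d. scores with any continuous distribution function $\phi$, they satisfy*
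$$\sum_i\mathbb E|\phi(r_i)-(1-\alpha)|\le15\,\tau\sqrt{LM}.$$

Apply this lemma to each block. Since $M_b\le k$, Lemma 1 and (5) give $R_{n,k}(\mathcal X)\le30\tau\sqrt{2\log(2k)/k}$, which proves part (b).

*Proof of Lemma 6.* Put $\eta=8\tau\sqrt{L/M}$. If $\eta\ge\alpha$, infinite radii suffice. Otherwise let $\beta=1-\alpha+\eta<1$.

*Construction.* For a nonempty index set $V$, let $F_V$ be the empirical distribution function of its scores, and put
$$e(V)=\sqrt{L/|V|},\qquad q(V)=\inf\{r\ge0:F_V(r)\ge\beta-e(V)\}.$$
Set $e(\varnothing)=\infty$ and $q(\varnothing)=0$. Say that vertex $s$ *passes* if
$$\#\{i\in A:z_i>q(V_i\cap V_s)\}\le(1-\beta)|A|+7\sqrt{\tau L|A|}\tag{6}$$
for every set $A=V_s\setminus\bigcup_{j\in S}V_j$ with $|S|<\tau$. Define $r_i=\max_sq(V_i\cap V_s)$ if $i$ passes, and $r_i=\infty$ otherwise. Both the test and the radius at $i$ use only scores in $V_i$.

*Number of misses.* Let $s_1$ be the last passing vertex, if there is one. Recursively, let $s_{j+1}$ be the last passing vertex outside $\bigcup_{l\le j}(V_{s_l}\cup\{s_l\})$. The selected vertices are decreasing and form an independent set, so the process ends within $\tau$ steps.

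The sets $A_j=V_{s_j}\setminus\bigcup_{l<j}V_{s_l}$ are disjoint. A missed vertex $i$ must pass, so it is either selected or belongs to some $A_j$. In the second case, $z_i>r_i\ge q(V_i\cap V_{s_j})$. By (6) and Cauchy–Schwarz, the number of misses is at most
$$\tau+(\alpha-\eta)M+7\tau\sqrt{LM}\le\alpha M.$$

*A counting bound.* Fix a set $A$ and an integer $w\ge1$. The vertices $i\in A$ with $|V_i\cap A|<w$ can be properly colored with $w$ colors, greedily in increasing order. There are thus at most $\tau w$ of them. It follows that the $u$th smallest of the numbers $|V_i\cap A|+1$, $i\in A$, is at least $u/\tau$. Since $\min\{1,2e(V)\}\le2\sqrt{2L/(|V|+1)}$,
$$\sum_{i\in A}\min\{1,2e(V_i\cap A)\}\le6\sqrt{\tau L|A|}.\tag{7}$$

*Error.* By the Dvoretzky–Kiefer–Wolfowitz inequality with Massart's constant, $\|F_V-\phi\|_\infty\le e(V)$ holds for all nonempty sets $V=V_i\cap V_s$, except on an event of probability at most $2M^2e^{-2L}$. Off this event, for all such sets, empty or not,
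$$\beta-2e(V)\le\phi(q(V))\le\beta.\tag{8}$$

Since $A\subset V_s$, the left side of (6) is then at most
$$\sum_{i\in A}\mathbb I\{\phi(Z_i)\ge\beta-2e(V_i\cap A)\}.$$
These indicators are independent. By (7), their sum has mean at most $(1-\beta)|A|+6\sqrt{\tau L|A|}$. By Hoeffding's inequality, it exceeds its mean by more than $\sqrt{\tau L|A|}$ with probability at most $e^{-2\tau L}$.

There are at most $(2M)^\tau$ pairs $(s,S)$, and $2M^2e^{-2L}+(2M)^\tau e^{-2\tau L}\le1/M$. So, with probability at least $1-1/M$, (8) holds and every vertex passes. On this event, taking $s=i$ for the lower bound,
$$|\phi(r_i)-(1-\alpha)|\le\eta+\min\{1,2e(V_i)\}.$$
By (7) with $A=\{1,\dots,M\}$, the total expected error is at most
$$1+M\eta+6\sqrt{\tau LM}\le15\,\tau\sqrt{LM}.\qquad∎$$
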